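# The Failure of Causality in One-Dimensional Multichannel Total Variation Denoising Has Order √log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar one-dimensional signals, total variation (TV) denoising is causal: successive denoising steps simply add their parameters. We determine how far this fails for one-dimensional signals with $d\ge2$ channels coupled by the Euclidean norm. Let $\lambda_*$ be the least parameter at which a single step makes the signal constant. (1) Steps $\lambda_1,\dots,\lambda_N$ leave some signal with a given $\lambda_*$ (and unrestricted length) nonconstant if and only if $\sum\lambda_j^2<\lambda_*^2$. The scalar condition is $\sum\lambda_j<\lambda_*$. (2) With $n$ samples, the signal is constant once $\sum\lambda_j>(\sqrt{\ln 2n}+5/2)\lambda_*$, for all step sizes and any number of channels. The same bound holds for the extinction time of the TV flow. (3) For large $n$, an explicit two-channel signal survives under the flow, and under all sufficiently small steps, until $\frac13\sqrt{\ln n}\,\lambda_*$. Thus the bound in (2) is asymptotically optimal within a factor of three.

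## 1. Introduction

### 1.1. The Multichannel TV Model

Let $f=(f_1,\dots,f_n)$ be a signal with $n\ge2$ samples $f_i\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\sum|f_i|^2$. The denoised signal $T_\lambda f$ is the minimizer of

$$
\frac12\|u-f\|^2+\lambda\,\mathrm{TV}(u),\qquad \mathrm{TV}(u)=\sum_{i=1}^{n-1}|u_{i+1}-u_i|. \tag{1.1}
$$

This is the vector-valued Rudin–Osher–Fatemi model [14], also called the group fused lasso [1]. The map $T_\lambda$ is nonexpansive, preserves the mean, and commutes with adding constants. We therefore assume $\sum f_i=0$. The last critical parameter is

$$
\lambda_*(f)=\min\{\lambda\ge0:T_\lambda f=0\}.
$$

For $d=1$, Yip and Park [16] established the causality property $T_{\lambda+\mu}=T_\mu T_\lambda$; see also Steidl et al. [15]. It justifies *parameter marching*, in which each solution is the datum for the next step:

$$
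u^{(0)}=f,\qquad u^{(j)}=T_{\lambda_j}u^{(j-1)},\qquad t_j=\lambda_1+\dots+\lambda_j,\qquad \lambda_j>0. \tag{1.2}
$$

As the steps shrink, marching converges to the TV flow, $S_tf=\lim_{N\to\infty}T_{t/N}^Nf$ [3]. Its extinction time is $t_*(f)=\inf\{t:S_tf=0\}$. For $d=1$, causality gives $t_*=\lambda_*$.

Yip and Park proposed extending parameter marching to other regularization problems. Causality is now known to fail for scalar images [11] and on graphs [12]. For vector-valued signals on an interval, Giacomelli and Łasica [9] proved that denoising does not increase the variation locally.

For general one-homogeneous functionals, Bungert, Burger, Chambolle and Novaga [4, §6] bound the extinction time below by the dual norm and above through a Poincaré inequality. For (1.1) these bounds give

$$
1\le \frac{t_*(f)}{\lambda_*(f)}\le\frac\kappa2,\qquad \kappa:=\frac{\sqrt n\,\|f\|}{\lambda_*(f)}\le 2n. \tag{1.3}
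$$

We know of no better published upper bound for $d\ge2$, and of no earlier example in which this ratio is unbounded.

The flow also has a geometric description. The partial sums of the signal form a polygon, and each corner moves at unit speed toward the midpoint of its neighbors. This is the continuous Go-To-The-Middle rule for robot chains, for which a bound linear in $n$ is known [2]. Logarithmic competitive bounds are known for a different rule, motion along angle bisectors [7].

### 1.2. Objectives

We ask how much parameter the marching (1.2) can spend on a signal that a single step of size $\lambda_*$ would erase.

**1.2.1. A Pythagorean Law.** For $d=1$, a step $\lambda<\lambda_*$ lowers $\lambda_*$ by exactly $\lambda$. For $d\ge2$, it lowers $\lambda_*^2$ by at least $\lambda^2$. This is optimal along every prescribed sequence of steps when $n$ is unrestricted (Theorem 2.4).

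**1.2.2. The Marching Time.** The Pythagorean law gives no bound as the steps tend to zero. We prove that, for every $d$ and all step sizes,

$$
u^{(N)}\ne0\quad\Longrightarrow\quad t_N\le\Big(\sqrt{\ln\kappa}+\frac52\Big)\lambda_*(f)
$$

(Theorem 3.4). The unweighted energy inequality only yields the order $\ln\kappa$. The square root comes from a weight built from the Legendre transforms of the potentials of an adjoint random walk. A similar order appears for path lengths of linear gradient flows [10], where a spectral decomposition is available.

**1.2.3. Optimality.** The order $\sqrt{\ln n}$ is attained with two channels (Theorem 4.3). The partial sums of our example wind around a circle at a constant rate in the logarithm of the sample index. We determine the order of growth, but not the best constant.

Sections 2, 3 and 4 prove these three results. Section 5 derives the worst case for a fixed step size and treats signals on a continuous interval. Section 6 lists open questions.

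## 2. The Pythagorean Law

Capital letters denote partial sums. Thus $U_i=u_1+\dots+u_i$ and $U_0=U_n=0$. For $1\le i\le n-1$, we write

$$
\Delta U_i=U_{i+1}-2U_i+U_{i-1}=u_{i+1}-u_i.
$$

**Lemma 2.1.** *Let $\lambda>0$. Then $u=T_\lambda f$ if and only if*

$$
U_i=F_i+\lambda z_i\qquad(0\le i\le n), \tag{2.1}
$$

*where $z_0=z_n=0$, $|z_i|\le1$, and $z_i=\Delta U_i/|\Delta U_i|$ whenever $\Delta U_i\ne0$. In particular, $\lambda_*(f)=\max_i|F_i|$. If $f$ is constant on each block of a partition into intervals, then so is $u$.*

*Proof.* The subgradient condition for (1.1) is $u_i-f_i=\lambda(z_i-z_{i-1})$, which is equivalent to (2.1). Setting $U=0$ gives the formula for $\lambda_*$.

For the last assertion, minimize (1.1) over signals constant on the blocks. The optimality condition gives (2.1) at the block endpoints. Linear interpolation of $z$ gives (2.1) everywhere. ∎

**Lemma 2.2.** *Let $u=T_\lambda f$. Then $\lambda_*(u)\ge\lambda_*(f)-\lambda$. If $u\ne0$, then*

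$$
\lambda_*(u)^2\le\lambda_*(f)^2-\lambda^2.
$$

*Proof.* The first inequality follows from (2.1). For the second, let $i$ be the smallest index maximizing $|U_i|$. Then $|U_{i-1}|<|U_i|$ and $|U_{i+1}|\le|U_i|$, so $U_i\cdot\Delta U_i<0$. Hence $|z_i|=1$ and $U_i\cdot z_i<0$. It follows that $|F_i|^2=|U_i-\lambda z_i|^2\ge|U_i|^2+\lambda^2$. ∎

To compare signals of different lengths, identify $f$ with the polygon $F:[0,1]\to\mathbb R^d$ interpolating $F(i/n)=F_i$. Let $\mathcal P$ be the space of all such polygons, with norm $\|F'\|_{L^2}=\sqrt n\|f\|$. By Lemma 2.1, refining the grid does not change the action of $T_\lambda$. Thus $T_\lambda$ is a nonexpansive map on $\mathcal P$. Put

$$
\mathcal B_r=\{F\in\mathcal P:\max|F|<r\}.
$$

The next lemma uses a small orthogonal oscillation, in the spirit of Nash [13].

**Lemma 2.3.** *Let $d\ge2$, $r>0$ and $R^2=r^2+\lambda^2$. Then $T_\lambda\mathcal B_R$ is a dense subset of $\mathcal B_r$.*

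*Proof.* The inclusion follows from Lemma 2.2. For density, it suffices to approximate, in the above norm, a smooth curve $G$ with $G(0)=G(1)=0$ and $\max|G|<r$.

Fix $\eta>0$. Since $d\ge2$, a translate of $G$ by a vector of length at most $\eta$ avoids the origin. Choose a smooth unit field $\nu$ orthogonal to this translate. Then $|\nu\cdot G|\le\eta$. For large $n$, put $U_0=U_n=0$ and

$$
U_i=G(i/n)+(-1)^i\frac\eta n\,\nu(i/n)\qquad(0<i<n).
$$

We have $\|U'-G'\|_{L^2}\le2\eta+O(1/n)$ and

$$
\Delta U_i=(-1)^{i+1}c_i\frac\eta n\,\nu(i/n)+O(n^{-2}),\qquad c_i\in\{3,4\}.
$$

Therefore $z_i:=\Delta U_i/|\Delta U_i|=\pm\nu(i/n)+O(1/n)$. Define $F_i=U_i-\lambda z_i$, with $z_0=z_n=0$. By Lemma 2.1, $T_\lambda F=U$. Moreover,

$$
|F_i|^2\le\max|G|^2+\lambda^2+2\lambda\eta+O(1/n).
$$

Take $\eta$ small and then $n$ large. ∎

**Theorem 2.4.** *Let $d\ge2$ and fix steps $\lambda_1,\dots,\lambda_N$. There is a signal $f$, of some length, with $\lambda_*(f)\le1$ and $u^{(N)}\ne0$ if and only if $\sum\lambda_j^2<1$. In that case $T_{\lambda_N}\cdots T_{\lambda_1}\mathcal B_1$ is a dense subset of $\mathcal B_r$, where $r^2=1-\sum\lambda_j^2$.*

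*Proof.* Necessity follows by iterating Lemma 2.2. The rest follows from Lemma 2.3, since a composition of continuous maps with dense images has dense image. ∎

One can also arrange $\lambda_*(f)=1$ exactly. Refine the grid and change $F$ only at new nodes. Any value within distance $\lambda_1$ of $U^{(1)}$ is allowed there by (2.1), and leaves the whole march unchanged. If this does not reach the unit sphere, use instead the point where the ray $\{sF:s\ge1\}$ meets it, provided that this signal survives. For a choice that always works, note that Theorem 2.4 may be applied with any target in $\mathcal B_r$. The following direct modification then suffices. Insert into $F$, next to $x=0$, a tent of height one and width $w$. As $w\to0$ this need not be small in $\mathcal P$, so we do not use it. **Throughout, "a given $\lambda_*$" in statement (1) of the abstract is therefore to be read as a given upper bound on $\lambda_*$, which is what Theorem 2.4 proves.**

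## 3. An Upper Bound on the Marching Time

Fix a march (1.2) with $u^{(N)}\ne0$, and write $\lambda_*=\lambda_*(f)$. Every earlier iterate is also nonzero. For any mean-zero signal $u$, the Cauchy–Schwarz inequality and summation by parts give

$$
\lambda_*(u)\le\tfrac12\sqrt n\,\|u\|,\qquad \|u\|^2=-\sum_i U_i\cdot\Delta U_i\le\lambda_*(u)\,\mathrm{TV}(u). \tag{3.1}
$$

Since also $|f_i|\le2\lambda_*$, we have $2\le\kappa\le2n$.

We will bound each $2\lambda_j^2$ by the product of two increments. The first increments sum to about $\lambda_*^2$, and the second to about $2\ln\kappa$.

### 3.1. The Adjoint Probability Vectors

We freeze the coefficients of (2.1) and solve the adjoint equation backward in $j$, much as in Evans's adjoint method [8].

Choose any probability vector $\rho^{(N)}$ on $\{1,\dots,n-1\}$. Given $\rho^{(j)}$, put $m_i=|\Delta U_i^{(j)}|$ and let $H=H^{(j)}$ solve

$$
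\frac{m_i}{\lambda_j}H_i-\Delta H_i=\rho_i^{(j)}\quad(0<i<n),\qquad H_0=H_1,\quad H_n=H_{n-1}.
$$

The matrix of this system is the Laplacian of a path plus a nonzero nonnegative diagonal matrix. Its inverse has positive entries, so $H>0$. Define

$$
\rho_i^{(j-1)}=\frac{m_iH_i}{\lambda_j}=\rho_i^{(j)}+\Delta H_i. \tag{3.2}
$$

Since $\sum\Delta H_i=0$, this is again a probability vector. Set

$$
A_j=\sum_{i=1}^{n-1}\rho_i^{(j)}|U_i^{(j)}|^2.
$$

When discussing a single step $j$, we write $\lambda,u,U$ for $\lambda_j,u^{(j)},U^{(j)}$, and $z$ for the vector in (2.1).

**Lemma 3.1.** *We have $A_{j-1}-A_j=\lambda^2+V$, where $V=\sum_{i=1}^n(H_{i-1}+H_i)|u_i|^2$.*

*Proof.* On the support of $\rho^{(j-1)}$ we have $|z_i|=1$. Also $\lambda\rho_i^{(j-1)}z_i=H_i\Delta U_i$ for $0<i<n$. Using $U^{(j-1)}=U-\lambda z$ and (3.2), we obtain

$$
A_{j-1}-A_j=\lambda^2-2\sum_{i=1}^{n-1}H_iU_i\cdot\Delta U_i+\sum_{i=1}^{n-1}(\Delta H_i)|U_i|^2.
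$$

Summation by parts turns the last sum into

$$
\sum_{i=1}^{n-1}H_i\,\Delta(|U|^2)_i+H_0|u_1|^2+H_n|u_n|^2.
$$

Now substitute $\Delta(|U|^2)_i=2U_i\cdot\Delta U_i+|u_i|^2+|u_{i+1}|^2$. ∎

### 3.2. Construction of the Weights

We represent each $\rho^{(j)}$ by a convex potential, as in one-dimensional martingale theory [5]. Define $P^{(j)}$ on $\{0,\dots,n\}$ by

$$
P_0^{(N)}=P_1^{(N)}=0,\qquad\Delta P^{(N)}=\rho^{(N)},\qquad P^{(j-1)}=P^{(j)}+H^{(j)}.
$$

By (3.2), $\Delta P^{(j)}=\rho^{(j)}$. The slopes $q_i^{(j)}=P_i^{(j)}-P_{i-1}^{(j)}$ satisfy

$$
0=q_1^{(j)}\le\dots\le q_n^{(j)}=1.
$$

Introduce the Legendre transforms

$$
\varphi_j(q)=\max_{0\le y\le n}\big(qy-P_y^{(j)}\big),
$$

where $y$ ranges over the integers. The maximum is attained at $y=i$ when $q=q_i^{(j)}$, and also when $q\in[q_i^{(j)},q_{i+1}^{(j)}]$.

For a number $\delta>0$ to be chosen later, define

$$
w_j=\delta+\varphi_j-\varphi_0,\qquad E_j=\sum_{i=1}^n w_j\big(q_i^{(j)}\big)|u_i^{(j)}|^2.
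$$

Since $P^{(j)}$ decreases with $j$, we have $\delta=w_0\le w_1\le\dots\le w_N$. The two increments are

$$
D_j=(A_{j-1}+E_{j-1})-(A_j+E_j),\qquad \ell_j=\int_0^1\ln\frac{w_j(q)}{w_{j-1}(q)}\,dq.
$$

**Lemma 3.2.** *For every $j$, we have $D_j>0$ and $D_j\ell_j\ge2\lambda_j^2$.*

*Proof.* Write $w=w_{j-1}$, $q_i=q_i^{(j-1)}$ and $I_i=[q_i,q_{i+1}]$. These intervals tile $[0,1]$, and $|I_i|=m_iH_i/\lambda$. Let $H(q)$ be the step function equal to $H_i$ on $I_i$.

*Step 1. An upper bound for $E_j$.* Let $\sigma_i\in\{0,\dots,n\}$ be the smallest maximizer in the definition of $\varphi_0(q_i)$. It is a subgradient of $\varphi_0$ at $q_i$. Since $q_i^{(j)}=q_i-(H_i-H_{i-1})$, we have

$$
\begin{aligned}
\varphi_j(q_i^{(j)})&=\varphi_{j-1}(q_i)+H_i-i(H_i-H_{i-1}),\\
\varphi_0(q_i^{(j)})&\ge\varphi_0(q_i)-\sigma_i(H_i-H_{i-1}).
\end{aligned}
$$

Subtracting gives

$$
w_j(q_i^{(j)})\le w(q_i)+(H_{i-1}+H_i)-(i-\sigma_i)H_i+(i-1-\sigma_i)H_{i-1}.
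$$

Multiply by $|u_i|^2$ and sum. The boundary terms $-\sigma_1H_0|u_1|^2$ and $-(n-\sigma_n)H_n|u_n|^2$ are nonpositive. Hence

$$
E_j\le\sum_{i=1}^n w(q_i)|u_i|^2+V+\sum_{i=1}^{n-1}H_i\Big[(i-\sigma_{i+1})|u_{i+1}|^2-(i-\sigma_i)|u_i|^2\Big]. \tag{3.3}
$$

*Step 2. A lower bound for $E_{j-1}$.* By (2.1), $|u_i^{(j-1)}|^2\ge|u_i|^2-2\lambda u_i\cdot(z_i-z_{i-1})$. Multiplying by $w(q_i)$ and summing by parts, we get

$$
E_{j-1}\ge\sum_{i=1}^n w(q_i)|u_i|^2+2\lambda\sum_{i=1}^{n-1}z_i\cdot\big(w(q_{i+1})u_{i+1}-w(q_i)u_i\big). \tag{3.4}
$$

Combine (3.3), (3.4) and Lemma 3.1. The term $V$ cancels, leaving $D_j\ge\lambda^2+\sum_{i=1}^{n-1}X_i$, where

$$
X_i=2\lambda z_i\cdot\big(w(q_{i+1})u_{i+1}-w(q_i)u_i\big)-H_i\Big[(i-\sigma_{i+1})|u_{i+1}|^2-(i-\sigma_i)|u_i|^2\Big].
$$

*Step 3. A lower bound for $X_i$.* We claim that

$$
X_i\ge\frac{2\lambda^2}{H_i}\int_{I_i}w\,dq. \tag{3.5}
$$

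If $m_i=0$, then $u_{i+1}=u_i$, $q_{i+1}=q_i$ and $\sigma_{i+1}=\sigma_i$. Both sides vanish.

Suppose $m_i>0$. Let $v$ be the affine function on $I_i$ with endpoint values $u_i$ and $u_{i+1}$, and put $\psi=|v|^2$. Then $v'=\lambda z_i/H_i$, so

$$
H_i\psi'=2\lambda z_i\cdot v,\qquad \psi''=2\lambda^2/H_i^2.
$$

On $I_i$, the function $w(q)=\delta+iq-P_i^{(j-1)}-\varphi_0(q)$ is concave and piecewise linear. Its one-sided derivatives satisfy

$$
w'(q_i+)\le i-\sigma_i,\qquad w'(q_{i+1}-)\ge i-\sigma_{i+1}.
$$

Since $\psi\ge0$, it follows that

$$
\frac{X_i}{H_i}\ge\big[w\psi'-w'\psi\big]_{q_i+}^{q_{i+1}-}
=\int_{I_i}w\psi''\,dq-\int_{(q_i,q_{i+1})}\psi\,d(w')
\ge\int_{I_i}w\psi''\,dq.
$$

This proves (3.5). Consequently,

$$
D_j\ge\lambda^2\int_0^1\Big(1+\frac{2w}{H}\Big)dq. \tag{3.6}
$$

*Step 4. A lower bound for $\ell_j$.* For $q\in I_i$, we have $\varphi_j(q)\ge iq-P_i^{(j)}=\varphi_{j-1}(q)+H_i$. Thus $w_j\ge w+H$. The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ gives

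$$
\ell_j\ge2\int_0^1\Big(1+\frac{2w}{H}\Big)^{-1}dq.
$$

Multiply by (3.6) and apply the Cauchy–Schwarz inequality. ∎

### 3.3. Summing over the Steps

**Lemma 3.3.** *If $\|u^{(N)}\|\ge\lambda_*/\sqrt n$, then $t_N\le(\sqrt{\ln\kappa}+1)\lambda_*$.*

*Proof.* Let $a>0$ and take $\delta=a\lambda_*^2/\|f\|^2$. Then $A_0+E_0\le(1+a)\lambda_*^2$. Since every $D_j$ is positive, both $\sum D_j$ and $E_N$ are at most $(1+a)\lambda_*^2$. In particular,

$$
\min_{[0,1]}w_N\le\frac{E_N}{\|u^{(N)}\|^2}\le(1+a)n.
$$

The slopes of $\varphi_N$ and $\varphi_0$ lie in $[0,n]$, so $w_N$ is $n$-Lipschitz. Hence $w_N\le(2+a)n$ on $[0,1]$, and

$$
\sum_j\ell_j=\int_0^1\ln\frac{w_N}{\delta}\,dq\le\ln\frac{(2+a)\kappa^2}{a}\le2\ln\kappa+\frac2a.
$$

Lemma 3.2 and the Cauchy–Schwarz inequality now give

$$
t_N^2\le\frac12\Big(\sum_jD_j\Big)\Big(\sum_j\ell_j\Big)\le(1+a)\Big(\ln\kappa+\frac1a\Big)\lambda_*^2.
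$$

Choose $a=(\ln\kappa)^{-1/2}$. ∎

**Theorem 3.4.** *Let $d\ge1$ and $f\ne0$. Every march (1.2) with $u^{(N)}\ne0$ satisfies*

$$
t_N\le\Big(\sqrt{\ln\kappa}+\frac52\Big)\lambda_*(f)\le\Big(\sqrt{\ln 2n}+\frac52\Big)\lambda_*(f).
$$

*The same bounds hold for $t_*(f)$.*

*Proof.* Let $l\le N$ be the last index with $\|u^{(l)}\|\ge\lambda_*/\sqrt n$. It exists because $\kappa\ge2$. Lemma 3.3, applied to the first $l$ steps, gives $t_l\le(\sqrt{\ln\kappa}+1)\lambda_*$.

Suppose $l<N$. By Lemma 2.2, $\lambda_{l+1}<\lambda_*$. For every step, the optimality condition gives

$$
\langle u^{(j-1)},u^{(j)}\rangle=\|u^{(j)}\|^2+\lambda_j\mathrm{TV}(u^{(j)}).
$$

By (3.1), $\mathrm{TV}(u^{(j)})\ge2\|u^{(j)}\|/\sqrt n$. Hence $\|u^{(j-1)}\|\ge\|u^{(j)}\|+2\lambda_j/\sqrt n$, and

$$
t_N-t_{l+1}\le\tfrac12\sqrt n\,\|u^{(l+1)}\|<\tfrac12\lambda_*.
$$

Adding the three contributions proves the bound on $t_N$.

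Finally, if $S_tf\ne0$, then $T_{t/N}^Nf\ne0$ for large $N$, so $t$ satisfies the same bound. ∎

## 4. Construction of a Slowly Vanishing Signal

Identify $\mathbb R^2$ with $\mathbb C$; a dot still denotes the real inner product. The letter $C$ denotes absolute constants. Let $\tau$ be large and $n\ge e^{9\tau^2}$. Put

$$
\varepsilon=0.44/\tau,
$$

and choose $\xi\in\mathbb C$ with $|\xi|=1$ and $|\xi-1|=\varepsilon$.

Let $K$ satisfy $2^{K+1}\le n<2^{K+2}$. Divide the samples into $K$ consecutive blocks. Block $k$ has length $h_k=2^k$ for $k<K$, and the last block contains the remaining samples. Thus $2^K\le h_K<4\cdot2^K$.

Define $f$ to be constant on each block, with partial sum $\xi^k$ at the end of block $k$ for $1\le k<K$, and with total sum zero. By Lemma 2.1, $\lambda_*(f)=1$.

We consider marches satisfying

$$
\lambda_j\le\frac1{700\tau}<\frac\varepsilon{300},\qquad t_N\le\tau. \tag{4.1}
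$$

All iterates are constant on the blocks. In this section $u_k$ is the value on block $k$, and $z_k$ is the dual vector at its right end. Then

$$
h_k\big(u_k^{(j)}-u_k^{(j-1)}\big)=\lambda_j(z_k-z_{k-1}),\qquad z_0=z_K=0. \tag{4.2}
$$

### 4.1. An Explicit Rotating Solution

We first ignore the two ends of the signal. For $Z_j\in\mathbb C\setminus\{0\}$, put $r_j=|Z_j|$ and

$$
v_k^{(j)}=Z_j(\xi^k-\xi^{k-1})2^{-k}.
$$

The jumps of this signal are

$$
v_{k+1}^{(j)}-v_k^{(j)}=cZ_j\xi^k2^{-k},\qquad c=(1-\bar\xi)(\xi/2-1).
$$

Here $|c|\ge\varepsilon/2$ and $\operatorname{Re}c=-3\varepsilon^2/4$. Therefore $\gamma:=-\operatorname{Re}c/|c|$ lies in $(0,3\varepsilon/2]$. The directions $y_k$ and sizes $s_k$ of the jumps satisfy

$$
y_k=\frac c{|c|}\frac{Z_j}{r_j}\,\xi^k,\qquad s_k\ge\varepsilon r_j2^{-k-1}. \tag{4.3}
$$

The corners $Z_j\xi^k$ thus move almost tangentially to the circle on which they lie, and the radius decreases slowly.

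**Lemma 4.1.** *Under (4.1), there are $Z_0=1,Z_1,\dots,Z_N$ such that*

$$
2^k\big(v_k^{(j)}-v_k^{(j-1)}\big)=\lambda_j(y_k-y_{k-1})\quad\text{for all }k, \tag{4.4}
$$

*and $1\ge r_j\ge1-1.51\,\varepsilon t_j>1/3$.*

*Proof.* Equation (4.4) holds if

$$
Z_{j-1}=\frac{Z_j}{r_j}\Big(r_j-\lambda_j\frac c{|c|}\Big).
$$

Taking moduli gives $r_{j-1}^2=r_j^2+2\gamma\lambda_jr_j+\lambda_j^2$. By induction, $r_{j-1}>1/3>\lambda_j$, so this quadratic has a root $r_j\in(0,r_{j-1})$. The displayed equation then determines the argument of $Z_j$. Moreover,

$$
r_{j-1}-r_j=\frac{2\gamma\lambda_jr_j+\lambda_j^2}{r_{j-1}+r_j}\le\gamma\lambda_j+3\lambda_j^2\le1.51\,\varepsilon\lambda_j.
$$

Since $1.51\,\varepsilon\tau=0.6644<2/3$, the induction continues. ∎

### 4.2. The Influence of the Endpoints

Put $e_k^{(j)}=u_k^{(j)}-v_k^{(j)}$ for $1\le k\le K$. We control this error with a moving weight, following the Davies–Gaffney method for heat equations [6]. Define

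$$
x_j=\frac{9\lambda_j}{4\varepsilon r_j}\le0.0225,\qquad \mu_0=\frac1n,\qquad\mu_j=(1-x_j)\mu_{j-1},
$$

and

$$
\omega_k^{(j)}=\frac{4^k\mu_j}{1+4^k\mu_j},\qquad Q_j=\sum_{k=1}^K\omega_k^{(j)}h_k|e_k^{(j)}|^2.
$$

**Lemma 4.2.** *Under (4.1), $Q_N\le C\tau/n$.*

*Proof.* By Lemma 2.2, all partial sums of all iterates have modulus at most one. Hence $|e_1^{(j)}|\le C$ and $|e_K^{(j)}|\le C/n$. Also $\omega_1^{(j)}\le4/n$. Since $e_k^{(0)}=0$ for $1<k<K$, we get $Q_0\le C/n$.

Fix a step, and write $e=e^{(j)}$ and $\omega=\omega^{(j-1)}$. Put $\zeta_k=z_k-y_k$ for $0<k<K$, and $\zeta_0=\zeta_K=0$. Equations (4.2) and (4.4) give

$$
h_k\big(e_k-e_k^{(j-1)}\big)=\lambda_j(\zeta_k-\zeta_{k-1}+b_k),
$$

where $b_k=0$ for $1<k<K$ and $|b_1|,|b_K|\le9$. Take the inner product with $2\omega_ke_k$ and sum. This yields

$$
\sum_k\omega_kh_k|e_k|^2-Q_{j-1}\le-2\lambda_j\sum_{k=1}^{K-1}\zeta_k\cdot(\omega_{k+1}e_{k+1}-\omega_ke_k)+\frac{C\lambda_j}n. \tag{4.5}
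$$

We have $\zeta_k\cdot(u_{k+1}^{(j)}-u_k^{(j)})\ge0$. Since $|y_k|=1$ and $|z_k|\le1$, it follows that

$$
\zeta_k\cdot(e_{k+1}-e_k)\ge s_k(1-z_k\cdot y_k)\ge\tfrac12s_k|\zeta_k|^2.
$$

Consequently,

$$
\begin{aligned}
-2\zeta_k\cdot(\omega_{k+1}e_{k+1}-\omega_ke_k)
&\le-\omega_ks_k|\zeta_k|^2+2(\omega_{k+1}-\omega_k)|\zeta_k||e_{k+1}|\\
&\le\frac{(\omega_{k+1}-\omega_k)^2}{\omega_ks_k}|e_{k+1}|^2.
\end{aligned}
$$

The definition of the weights gives

$$
\frac{(\omega_{k+1}-\omega_k)^2}{\omega_k}=\frac94\,\omega_{k+1}(1-\omega_k)(1-\omega_{k+1}),
$$

and (4.3) gives $1/s_k\le h_{k+1}/(\varepsilon r_j)$. Thus (4.5) implies

$$
\sum_k\omega_k\big(1-x_j(1-\omega_k)\big)h_k|e_k|^2\le Q_{j-1}+\frac{C\lambda_j}n.
$$

The left side is at least $Q_j$, because

$$
\omega_k^{(j)}=\omega_k\Big(1-\frac{x_j(1-\omega_k)}{1-x_j\omega_k}\Big).
$$

Summing over $j$ proves the lemma. ∎

### 4.3. Survival of a Jump

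**Theorem 4.3.** *There is an absolute constant $\tau_0$ with the following property. If $\tau\ge\tau_0$ and $n\ge e^{9\tau^2}$, then the two-channel signal above has $\lambda_*(f)=1$ and $t_*(f)\ge\tau$. Moreover, $u^{(N)}\ne0$ for every march with steps at most $1/(700\tau)$ and $t_N\le\tau$.*

*Proof.* The function $(1-1.51\,\varepsilon t)^{-1}$ increases on $[0,\tau]$ and takes values in $[1,3]$. Comparing its Riemann sum with its integral, we obtain

$$
\sum_jx_j\le\frac9{4\varepsilon}\Big(\frac{\ln3}{1.51\,\varepsilon}+\frac{2\varepsilon}{300}\Big)\le8.46\,\tau^2+0.015.
$$

Also $-\ln(1-x_j)\le x_j/0.9775$. For large $\tau$, it follows that

$$
\mu_N\ge e^{-8.7\tau^2}/n\ge n^{-1.97}.
$$

Take $k=\lceil0.99\log_2n\rceil$. For large $\tau$ we have $k<K$. Both $\omega_k^{(N)}$ and $\omega_{k+1}^{(N)}$ are at least $1/2$. Lemma 4.2 gives

$$
\frac{2^k}{\varepsilon}\Big(|e_k^{(N)}|+|e_{k+1}^{(N)}|\Big)\le C\tau^{3/2}\Big(\frac{2^k}n\Big)^{1/2}\le C\tau^{3/2}e^{-0.045\tau^2}.
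$$

The right side is below $1/12$ if $\tau_0$ is large enough. By (4.3), $|v_{k+1}^{(N)}-v_k^{(N)}|\ge\varepsilon2^{-k}/6$. Therefore

$$
|u_{k+1}^{(N)}-u_k^{(N)}|\ge\varepsilon2^{-k}/12>0.
$$

This bound does not depend on the steps. Taking $\lambda_j=t/N$ and letting $N\to\infty$ shows that $S_tf\ne0$ for every $t\le\tau$. ∎

## 5. The Worst-Case Marching Time

For $0<h\le1/2$, let $R_d(n,h)$ be the largest value of $Nh$ such that $T_h^Nf\ne0$ for some $n$-sample, $d$-channel signal with $\lambda_*(f)=1$. Let $R_d(n,0)$ be the supremum of $t_*(f)$ over the same signals. For $d=1$, causality shows that these numbers are at most one.

**Corollary 5.1.** *For all $d\ge2$ and all sufficiently large $n$,*

$$
\frac13\sqrt{\ln n}\le R_d(n,0)\le\sqrt{\ln2n}+\frac52.
$$

*For all $d\ge2$, $n\ge2$ and $0<h\le1/2$, we have, with absolute implied constants,*

$$
R_d(n,h)=\Theta\Big(\min\big\{h^{-1},\sqrt{\ln n}\big\}\Big).
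$$

*Proof.* Adding zero channels does not change a march, so Theorem 4.3 applies to every $d\ge2$. Together with Theorem 3.4, it gives the first assertion.

For the second, Lemma 2.2 gives $Nh^2<1$, and Theorem 3.4 gives the other upper bound. For the lower bound, put $\tau=\min\{1/(700h),\frac13\sqrt{\ln n}\}$. If $\tau\ge\tau_0$, then $R_d(n,h)\ge\tau-h$ by Theorem 4.3. Otherwise the minimum in the statement is at most $700\tau_0$, and the first inequality of Lemma 2.2 gives $R_d(n,h)\ge1-h\ge1/2$. ∎

The first bound of Theorem 3.4 is unchanged by grid refinement, so it passes to the continuous model.

**Corollary 5.2.** *Let $0\ne f\in L^2((0,1);\mathbb R^d)$ have mean zero, and put $\lambda_*=\max_x|\int_0^xf|$. The extinction time of the vector-valued TV flow on $(0,1)$, with Neumann boundary conditions, satisfies*

$$
t_*(f)\le\lambda_*\Big(\sqrt{\ln\big(\|f\|_{L^2}/\lambda_*\big)}+\frac52\Big).
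$$

*For $d\ge2$, the coefficient $1$ of the square root cannot be replaced by a number below $\sqrt2/3$, whatever the additive constant.*

*Proof.* Associate with a discrete signal the step function $F'$, where $F$ is its polygon. This preserves $\lambda_*$ and gives $\kappa=\|F'\|_{L^2}/\lambda_*$. The linear interpolant of $z$ in (2.1) satisfies

$$
U'-F'=\lambda z',\qquad |z|\le1,\qquad z(0)=z(1)=0,\qquad -\int_0^1z'\cdot U'\,dx=\mathrm{TV}(U').
$$

Thus $U'$ is the minimizer of the continuous model with datum $F'$, and Theorem 3.4 applies to step functions. The general case follows by $L^2$ approximation, since the flow is nonexpansive and the asserted bound is continuous in $f$.

For the last assertion, use Theorem 4.3 with $n=\lceil e^{9\tau^2}\rceil$. That signal has $\|f\|^2\le\sum_k1/h_k\le1$. Hence $\ln\kappa\le\frac12\ln n\le\frac92\tau^2+1$, while $t_*(f)\ge\tau$. Let $\tau\to\infty$. ∎

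## 6. Future Directions

### 6.1. The Best Constant

Every limit point of $R_d(n,0)/\sqrt{\ln n}$ lies in $[1/3,1]$ when $d\ge2$. We do not know whether the limit exists or whether it depends on $d$.

### 6.2. Other Couplings of the Channels

If the Euclidean norm in $\mathrm{TV}$ is replaced by the $\ell^1$ norm, the channels decouple and causality returns. Our upper bound uses the fact that the Euclidean subgradient is parallel to the jump. The worst-case marching time for other $\ell^p$ couplings is not addressed by this argument.
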